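# Limits of Learning Based Budget Pacing: The Exact Minimax Rate in First-Price Markets of Known Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how quickly budget pacing can be learned when an advertiser's latent cost function is produced by rivals who are also pacing. Hajiaghayi and Springer study the rule that multiplies a bid by the ratio of desired to actual spend. They obtain the rate $|1-k|^t$ for one advertiser with cost $Cb^k$, where $0<k<2$.

We consider first-price markets with noiseless spend in which each advertiser's cost has elasticity at most a known $k>1$ in its own bid. The error of a period is the largest absolute log-ratio of an advertiser's spend to its target. Suppose the opening error is at most $D$ and traffic changes by a factor of at most $e^{\sigma}$ per period. We prove that the minimax error in period $t$ is exactly
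$$q^tD+k\sigma(1-q^t),\qquad q=1-1/k .$$
The ratio rule attains this value when the ratio is raised to the power $1/k$. The lower bound holds for every randomized algorithm, even one that sets all bids and observes all spends.

Our hard markets have either polynomially many advertisers with exponentially different budgets, or doubly exponentially many advertisers with equal budgets. For large $k$, long campaigns and no drift, we show that an exponential ratio of total to smallest budget is necessary. We also show that the undamped rule, with a fixed target, can fail for every $k>3/2$.

## 1. Introduction

Most advertisers in real-time bidding auctions hand a budget to a demand-side platform (DSP) and let it bid for them. The DSP chooses an average bid for a period of auctions, observes the amount spent, and corrects the bid. Hajiaghayi and Springer [10] analyze a very simple correction, which they report to be in use at two large companies: multiply the bid by the ratio of desired to actual spend. They judge a pacing algorithm on two counts.

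- **Convergence:** spend should reach its target early in the campaign.
- **Adaptivity:** spend should stay near its target when the market changes.

Their analysis treats one advertiser facing a fixed latent cost $Cb^k$, and gives geometric convergence for $0<k<2$. In that setting the rule is easy to beat, since two observations determine $C$ and $k$. One might therefore expect large gains from keeping a longer history, fitting a model, or pooling data across campaigns.

However, an advertiser's cost is set by its rivals' bids, and those rivals are pacing too. We show that in first-price markets none of these refinements improves on a suitably damped ratio rule in the worst case, on either count, in any period.

### 1.1 Main Ideas

We keep the degree $k$ of [10] as the measure of how steep a cost function is, and assume that an upper bound $k>1$ is known. Spend is noiseless, and error is measured at the worst-paced advertiser. Informally, our results are the following.

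- **Exact lower bound.** No algorithm beats the update $b\leftarrow b\cdot(\text{target}/\text{spend})^{1/k}$ in the worst case over markets and budgets (Theorems 3.1 and 3.3). Without drift, reducing the error from $D$ to $\epsilon$ takes exactly $\lceil \ln(D/\epsilon)/\ln\frac{k}{k-1}\rceil$ updates. A lone advertiser needs only $\lceil\log_2(kD/\epsilon)\rceil$.
- **Stability.** With fixed targets and no drift, competition lowers the stability threshold of the undamped rule from $k=2$ to $k=3/2$ (Theorem 3.8).
- **Comparable budgets.** Suppose $k\ge2$, there is no drift, and the total budget is at most $1/\epsilon$ times the smallest. If each advertiser sees only its own spend, the optimal time is $\Theta(\sqrt k\log(1/\epsilon))$ as $\epsilon\to0$ (Theorems 4.1 and 4.2).

The first lower bound is our main contribution. It uses a chain of advertisers along which a disturbance decays by the factor $1-1/k$ at each step. Every member of the chain is hidden among decoys, which are ranked so that even a DSP that observes everything discovers only one new member per period.

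Section 2 gives the model and earlier work. Section 3 proves the main result, and Section 4 treats comparable budgets. Secondary proofs appear in the appendix.

## 2. Background and Related Work

We first extend the pacing problem of [10] to a whole market, and then compare our results with the closest literature.

### 2.1 Problem Statement

There are $n$ advertisers and periods $t=0,\dots,T-1$. Advertiser $i$ has budget $B_i$ and per-period target $\rho_i=B_i/T$. In each period it has one average bid $b_i>0$, which is rescaled by its value for each impression. We write $x_i=\ln b_i$ and use $b$ or $x$ as the argument of a function, as convenient.

The traffic of period $t$ is a finite measure $\mu_t$ of bounded support on vectors $v=(v_0,v_1,\dots,v_n)\ge0$. Here $v_i$ is the value to advertiser $i$, and $v_0$ is a reserve price or outside bid, for which we set $b_0=1$. The strictly highest bidder wins and pays its bid. The value won by $i$ and its latent cost are thus
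$$u_i^t(b)=\int v_i\,\mathbf 1\big[b_iv_i>b_lv_l\text{ for all }l\ne i\big]\,d\mu_t(v),\qquad f_i^t(b)=b_i\,u_i^t(b).$$

A market has **degree at most $k$** if every $f_i^t$ is positive and $f_i^t(b)/b_i^k$ is nonincreasing in $b_i$, whatever the other bids. In other words, own-bid elasticity is at most $k$. For $n=1$, a suitable distribution of $v_0$ gives the cost $Cb^k$ of [10] on any bounded range of bids. First-price costs have elasticity at least one, so we take $k>1$ and put $q=1-1/k$.

A market has **drift at most $\sigma$** if $e^{-\sigma}\mu_t\le\mu_{t+1}\le e^{\sigma}\mu_t$ for all $t$.

Bids $b^t$ produce spends $c_i^t=f_i^t(b^t)$. We measure the **error** by
$$y_i^t=\ln(c_i^t/\rho_i),\qquad E_t=\max_i|y_i^t| .$$
This is a relative form of the constraint $|B/T-c_t|\le\epsilon$ of [10], imposed on every advertiser. Budgets enter only through the targets; bidding is not cut off when a budget runs out.

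An instance consists of budgets, opening bids $b^0$ and a market. Let $\mathcal I(k,D,\sigma)$ be the class of instances with degree at most $k$, drift at most $\sigma$ and $E_0\le D$.

An **algorithm** knows $k,D,\sigma,T$, the budgets and $b^0$. It chooses the entire vector $b^t$ as an arbitrary function of a random seed and the exact earlier spends of all advertisers. It is an **own-cost** algorithm if $b_i^t$ depends only on the seed and the earlier spends of $i$.

### 2.2 Related Work

The starting point is the work of Hajiaghayi and Springer [10]. Their rule recomputes its target from the remaining budget, and the rate $|1-k|$ is derived for $t\ll T$, where this correction is neglected. Our upper bounds and our instability example use the fixed target $B_i/T$. Our lower bounds cover both choices. The paper [10] proves no lower bound for other algorithms.

Borgs et al. [3] prove convergence of multiplicative bid updates in randomly perturbed first-price auctions, and Afiouni and Kroer [1] extend this to more general mechanisms. Conitzer et al. [8] characterize first-price pacing equilibria by a convex program. Xie et al. [14] solve a smoothed version of that program in log-bids using momentum. Recent lower bounds for pacing [4, 15] concern regret in the value obtained. To our knowledge, the optimal speed at which spends can be brought to target was not known.

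Our upper bound is a sharp form of a familiar argument. Cole and Fleischer, and Cole, Fleischer and Rastogi [7], show that damped tâtonnement converges in time linear in the elasticity for weak gross substitutes markets. Cheung, Hoefer and Nakhe [6] turn such contractions into tracking bounds. The lower bound of Cheung, Cole and Devanur [5] concerns tâtonnement itself, in Leontief markets.

Chains are a standard source of lower bounds for first-order and distributed methods [11, 12]. The closest analogue of our result is due to Goyal and Grand-Clément [9]. They use a directed chain to show that methods confined to the span of earlier iterates and their Bellman updates cannot improve the rate of value iteration. In convex optimization such restrictions are usually removed by a random rotation [13], but a rotated cost function need not come from an auction. We use hidden random layers instead, an idea from the adaptivity bounds of Balkanski and Singer [2]. The new ingredient is a first-price market that hides these layers from exact observations while losing nothing in the rate.

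## 3. Optimal Bidding

In this section we analyze the damped ratio rule and prove that it cannot be improved. Table 1 collects the bounds of the paper for markets without drift.

| Market | Algorithm | Error in period $t$ |
|---|---|---|
| One advertiser | bisection | $\le kD\,2^{-t}$ |
| Any | undamped ratio rule | $\le D(2k-2)^t$; can fail if $k>3/2$ |
| Any | damped ratio rule | $\le Dq^t$ |
| Worst case | every algorithm | $\ge Dq^t-\delta$, for any $\delta>0$ |
| Total budget $W$ times the smallest | momentum, after $t_0$ periods | $\le2\sqrt{kW}\,e^{-(t-t_0)/(6\sqrt k)}$ |
| Worst case with $t+1$ equal budgets | every own-cost algorithm | $\ge\frac{\min\{D,1\}}{8k}\,e^{-t\sqrt{6/(k-1)}}$ |

*Table 1: Convergence for degree at most $k$ and opening error at most $D$.*

### 3.1 Pacing Algorithm

> **Algorithm 1 (Damped ratio rule).** After period $t$, each advertiser sets
> $$b_i^{t+1}=b_i^t\,(\rho_i/c_i^t)^{1/k}.$$

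Define $A_0=D$ and $A_{t+1}=qA_t+\sigma$, so that
$$A_t=q^tD+k\sigma(1-q^t)\le D+t\sigma .$$

**Theorem 3.1.** *On every instance in $\mathcal I(k,D,\sigma)$, Algorithm 1 has $E_t\le A_t$ for all $t$.*

The proof rests on a comparison lemma that we use throughout. We drop the index $t$ when the period is fixed.

**Lemma 3.2.** *Fix a period of a market of degree at most $k$. For log-bids $x,x'$ put $h=x'-x$ and $\Delta_i=\ln f_i(x')-\ln f_i(x)$. Let $\overline h=\max\{0,h_1,\dots,h_n\}$ and $\underline h=\min\{0,h_1,\dots,h_n\}$. Then*
$$kh_i-(k-1)\overline h\;\le\;\Delta_i\;\le\;kh_i-(k-1)\underline h. \tag{1}$$
*Consequently,*
$$\max_i h_i\le\max\{0,\max_i\Delta_i\},\qquad \|h\|_\infty\le\|\Delta\|_\infty\le(2k-1)\|h\|_\infty. \tag{2}$$

*Proof.* From $x$ to $x'$, the log-bid of $i$ gains at most $h_i-\underline h\ge0$ on each rival, including the outside bid. Any impression that $i$ wins at $x'$ would therefore also be won if $i$ alone moved from $x$ by $h_i-\underline h$. The degree bound gives $u_i(x')\le e^{(k-1)(h_i-\underline h)}u_i(x)$, which is the right half of (1). Exchanging $x$ and $x'$ gives the left half.

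If $\overline h>0$, an advertiser with $h_i=\overline h$ has $\Delta_i\ge\overline h$ by (1). Symmetrically, if $\underline h<0$ then some $\Delta_i\le\underline h$. This proves the first two inequalities of (2), and the last is immediate from (1). ∎

*Proof of Theorem 3.1.* Apply (1) in the market of period $t$ with $h=-y^t/k$. Since $\overline h$ and $-\underline h$ are at most $E_t/k$, we get $|y_i^t+\Delta_i|\le qE_t$. Passing from $\mu_t$ to $\mu_{t+1}$ changes each log-cost by at most $\sigma$. Hence $E_{t+1}\le qE_t+\sigma$. ∎

Suppose now that $\sigma=0$. The steps of Algorithm 1 are summable and costs are continuous by (2), so the log-bids converge to a point $x^*$ with $f(x^*)=\rho$. By (2), this point is unique, and the error at any $x$ lies between $\|x-x^*\|_\infty$ and $(2k-1)\|x-x^*\|_\infty$. Our rates are therefore comparable with those of [10], which are stated for the distance to the stable bid.

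### 3.2 A Chain of Monomial Cost Functions

As a warm-up, consider one advertiser and no drift. The sign of $y^0$ places $x^*$ in a known interval of length $D$, and bisection gives $E_t\le kD2^{-t}$. A convergence time linear in $k$ must therefore come from competition.

The following informal example shows how. Give advertiser 1 the cost $\rho_1e^{w}b_1$, where $w=\pm D$. Give advertiser $j>1$ the monomial cost $\rho_jb_j(b_j/b_{j-1})^{k-1}$. All targets are met at $x_j=-wq^{j-1}$. Under an own-cost algorithm, advertiser $t+1$ knows nothing about the sign of $w$ in period $t$, and so misses its correct log-bid by $Dq^t$ for one of the signs.

The example has two defects. It ignores what advertiser $j-1$ pays for the impressions it takes from $j$. More seriously, a DSP that sees the spend of advertiser 1 can correct the whole chain in one update. Keeping the order of the chain secret is not enough, because the DSP can vary all bids at once and watch the responses. The next construction repairs both defects.

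### 3.3 Convergence Time Bound

**Theorem 3.3.** *Let $k>1$, $D>0$, $\sigma\ge0$, $T\ge1$, $\delta>0$ and $p\in(0,1)$. There is a distribution over instances in $\mathcal I(k,D,\sigma)$, all with the same budgets and opening bids, under which every algorithm satisfies*
$$\Pr\big[E_t\ge A_t-\delta\ \text{ for all }0\le t<T\big]\ \ge\ 1-p .$$
*The distribution can be chosen to have either of the following properties:*

*(a) there are $O(T^5p^{-1}\log(2T/p))$ advertisers, whose budgets take $T$ geometrically decreasing values;*

*(b) all budgets are equal, and the number of advertisers is at most doubly exponential in $T$ when the other parameters are fixed.*

Together with Theorem 3.1, this identifies $A_t$ as the minimax error. It also gives the exact convergence time.

**Corollary 3.4.** *Let $\sigma=0$, $0<\epsilon<D$ and $t^*=\lceil\ln(D/\epsilon)/\ln\frac k{k-1}\rceil<T$. Algorithm 1 has $E_t\le\epsilon$ for all $t\ge t^*$. For every algorithm and every $p\in(0,1)$, there is an instance in $\mathcal I(k,D,0)$ on which, with probability at least $1-p$, $E_t>\epsilon$ for all $t<t^*$.*

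*Proof.* Use Theorem 3.1, and Theorem 3.3 with $0<\delta<q^{t^*-1}D-\epsilon$. Averaging gives a single instance. ∎

To prove Theorem 3.3, we describe the market and then establish three lemmas.

**Constants.** Put
$$\beta=\tfrac12\min\{\delta,D,1\},\qquad D'=D-\beta,\qquad K=2(D+T\sigma),\qquad H=e^{2K},\qquad L=H^{k-1},$$
$$\theta=\frac{\beta}{2L},\qquad \tau=\frac{\beta}{k(T+1)},\qquad \omega=\frac{q\,\theta\,\tau}{e^{K+1}HL}.$$

**Advertisers.** The advertisers are divided into *tiers* $j=0,\dots,T-1$. Tier $j$ consists of $N_j$ *cells* of $m_j$ advertisers each, all with target $\rho^{(j)}$. Each cell of tier $j\ge1$ has $d_j$ *parent* cells in tier $j-1$, and each cell of tier $j-1$ is the parent of exactly one cell. Thus $N_{j-1}=d_jN_j$, and we take $N_{T-1}=1$. The cell sizes are given by
$$\pi_j=\frac{p}{2T^2N_j},\qquad r_j=\lceil4T\ln(1/\pi_j)\rceil,\qquad g_j=\lceil2r_j/\pi_j\rceil,\qquad m_j=g_jT+1 .$$
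We require only that
$$m_j\,\rho^{(j)}\le\omega\,d_j\,\rho^{(j-1)}\qquad(1\le j<T). \tag{3}$$

For (a), take every $d_j=1$ and $\rho^{(j)}=(\omega/m_0)^j$. Then all $m_j$ equal $m_0$, and $n=Tm_0$ is as claimed.

For (b), take every $\rho^{(j)}=1$ and set $d_j=\lceil m_j/\omega\rceil$ for $j=T-1,\dots,1$ in turn. This is well defined because $m_j$ is determined by $N_j$. It gives $N_{j-1}\le e^{O(T)}N_j^3$, and hence the stated size.

The structure so far is public, and all opening bids equal 1. The only random choice is the following. Independently in each cell of tier $j$, assign *ranks* uniformly at random so that $g_j$ members have each rank $0,\dots,T-1$ and one member has rank $T$. We call that member the *pivot* and the others *decoys*.

**Volumes.** In period $t$, advertiser $i$ of tier $j$ has volume $z_i=\rho^{(j)}e^{w_i(t)}$, where
$$w_i(t)=\begin{cases}D'+t\sigma&\text{for a decoy},\\ -(D'+t\sigma)&\text{for a pivot of tier }0,\\ D'+t\sigma-2\sigma\max\{0,\,t-j+1\}&\text{for a pivot of tier }j\ge1.\end{cases}$$
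In all cases $|w_i(0)|=D'$, $|w_i(t)|\le K/2$ and $|w_i(t+1)-w_i(t)|=\sigma$.

**Impressions.** Every impression has an *owner* $i$, whose value for it is 1. All values not specified below, including $v_0$, are zero.

- Advertiser $i$ owns uncontested impressions of mass $(1+\theta)z_i$ if it is in tier 0, and of mass $\theta z_i$ otherwise.
- If $i$ is in tier $j\ge1$, it also owns a contested pool for each parent $P$ of its cell. The decoys of $P$ are *eligible* for this pool. The pivot of $P$ is eligible if and only if $i$ is itself a pivot.
- An impression in such a pool carries a number $V\in(0,H]$, and those with $V\le s$ have mass $z_is^{k-1}/d_j$. An eligible member $l$ of $P$ values it at
$$V\exp\big((T-\operatorname{rank}(l)+\xi_l)\,\tau\big),$$
where the $\xi_l$ are uniform on $(0,1)$, independent of each other and of $V$.

The variables $V$ and $\xi_l$ are integrated out in $\mu_t$, so spends are deterministic once the ranks are fixed. The exponential factor lies in $(1,e^{\beta/k})$, and it is always strictly larger for a member of smaller rank.

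The first lemma shows that the market is admissible and that its costs are nearly monomials. Let $M_{P,i}(x)$ be the largest log-bid among the members of $P$ eligible for the pool of $i$. Put $\psi_i=1$ in tier 0, and in tier $j\ge1$ put
$$\psi_i(x)=\frac1{d_j}\sum_{P}e^{(k-1)(x_i-M_{P,i}(x))},$$
where $P$ ranges over the parents of the cell of $i$.

**Lemma 3.5.** *Every assignment of ranks gives an instance in $\mathcal I(k,D,\sigma)$. Moreover, if $\|x\|_\infty\le K$, then*
$$\big|\ln(f_i^t(x)/\rho_i)-w_i(t)-x_i-\ln\psi_i(x)\big|\le\beta . \tag{4}$$

*Proof.* Fix a period and an advertiser $i$ of tier $j$. Write
$$u_i=z_i(\theta+\phi_i)+a_i,$$
where $a_i$ is the value that $i$ wins on impressions owned by others. In tier 0 we have $\phi_i=1$. In the other tiers,
$$\phi_i=\frac1{d_j}\sum_P\mathbb E\big[\min\{H,e^{x_i-R_P}\}^{k-1}\big],$$
where $R_P$ is the maximum of $x_l+(T-\operatorname{rank}(l)+\xi_l)\tau$ over eligible $l\in P$. Note that $M_{P,i}\le R_P\le M_{P,i}+\beta/k$.

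We first bound $a_i$, which vanishes in the last tier. In any other tier, the impressions contributing to it have mass at most $m_{j+1}\rho^{(j+1)}e^{K/2}L/d_{j+1}$, and $i$ values each at no more than $eH$. By (3), the product of these two bounds is at most
$$q\theta\tau\rho^{(j)}e^{-K/2}\le q\theta\tau z_i .$$
In particular, $a_i\le\theta z_i$.

Now raise $x_i$ by $h>0$. Conditionally on all variables except $\xi_i$, the probability that $i$ wins one of these impressions rises by at most $h/\tau$. So $a_i$ rises by at most $q\theta z_ih\le(k-1)h\,\theta z_i$. It follows that $\theta z_i+a_i$ grows by a factor of at most $e^{(k-1)h}$. The same is true of $\phi_i$. Since $u_i>0$, the degree is at most $k$. The drift is at most $\sigma$ because only the volumes $z_i$ change over time.

Suppose $\|x\|_\infty\le K$. Then $e^{x_i-R_P}\le H$, so $e^{-\beta}\psi_i\le\phi_i\le\psi_i$. Also $\psi_i\ge1/L$. Therefore
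$$e^{-\beta}\psi_i\le u_i/z_i\le\psi_i+2\theta\le(1+\beta)\psi_i,$$
which proves (4). Taking $x=0$ and $t=0$ gives $E_0\le D'+\beta=D$. ∎

The second lemma shows that an algorithm can beat the ratio rule only by singling out the pivots.

**Lemma 3.6.** *If $E_t<A_t-\delta$, then in period $t$ every pivot of tier $t$ bids strictly more than every decoy of its cell.*

*Proof.* Write $x=x^t$, $y=y^t$ and $\bar E=E_t+\beta$. In the market of period $t$, both $x$ and the zero vector have error at most $D+t\sigma$. By (2), $\|x\|_\infty\le K$, so (4) applies.

Let $G_j$ be the minimum of $x_i-x_o$, over all pivots $i$ of tier $j$ and all decoys $o$ in the same cell as $i$. Every such pair satisfies $y_i-y_o\ge-2E_t$. In tier 0, this and (4) give
$$G_0\ge2(D'+t\sigma-\bar E).$$

Next let $1\le j\le t$. The pivot of each parent $P$ is eligible for the pool of $i$, whereas only decoys are eligible for the pool of $o$. Hence $M_{P,i}\ge M_{P,o}+G_{j-1}$, and so
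$$\psi_i\le e^{(k-1)(x_i-x_o-G_{j-1})}\psi_o .$$
Since $w_i(t)-w_o(t)=-2\sigma(t-j+1)$, inequality (4) yields
$$-2\bar E\le-2\sigma(t-j+1)+k(x_i-x_o)-(k-1)G_{j-1}.$$
Minimizing over pairs gives
$$G_j\ge qG_{j-1}+2(1-q)\big((t-j+1)\sigma-\bar E\big).$$

Put $A_j'=A_j-q^j\beta$, so that $A_0'=D'$ and $A_j'=qA'_{j-1}+\sigma$. By induction on $j$,
$$G_j\ge2\big(A_j'+(t-j)\sigma-\bar E\big).$$
In particular $G_t\ge2(A_t-2\beta-E_t)>0$, since $2\beta\le\delta$. ∎

The third lemma shows that the pivots cannot be found in time.

**Lemma 3.7.** *For every algorithm, the following holds with probability at least $1-p$. In every period $t$, each cell of tier $j\ge t$ has a decoy that bids at least as much as its pivot.*

*Proof.* Fix the seed of the algorithm. We expose the ranks gradually. Once the bids of period $t$ have been chosen, we take two steps.

1. In each cell of tier $j\ge t$, let $U$ be the set of unexposed members. Call the $r_j$ highest bidders in $U$ the *batch*, breaking ties by index. Expose the ranks of the batch, and then expose all members of rank $t$. If some batch contains a pivot, or contains no member of rank $t$, declare *failure* and stop.
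2. Expose all remaining ranks in tier $t$.

Suppose there is no failure through period $t$. Then every cell of tier $j\ge t$ has a decoy of rank $t$ in its batch, which we call its *guard*. Any member still unexposed after step 1, and in particular the pivot, has larger rank than the guard and bids no more than the guard. So the conclusion of the lemma holds unless failure occurs.

*The spends of period $t$ are determined by the bids and the exposed ranks.* We check this for each owner's impressions.

- If the owner is in a tier $j\le t$, its impressions involve only tiers $j$ and $j-1$, whose ranks are all exposed.
- If the owner is in a tier $j>t$, its volume is $\rho^{(j)}e^{D'+t\sigma}$ whether or not it is a pivot. Each parent cell lies in a tier $j-1\ge t$ and so has a guard. On every impression of the corresponding pool, the guard strictly outbids every member of that cell left unexposed by step 1. Deleting those members therefore changes no winner and no payment. As the parent's pivot is among those deleted, the remaining auction does not depend on whether the owner is a pivot. All remaining rivals are decoys with exposed ranks.

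It follows that, until failure, the bids of each period are a function of the ranks exposed earlier. Every exposure asks either for the ranks of specified members or for the set of members with a specified rank. Conditionally on the answers so far, the remaining ranks of each cell are therefore arranged uniformly on its unexposed members.

It remains to bound the probability of failure. Consider a cell of tier $j\ge t$ in period $t$, and condition on the answers from earlier periods, with no failure so far. Earlier batches exposed at most $Tr_j\le g_j/2$ members, so $U$ contains at least $g_j/2$ members of rank $t$. The batch is a fixed subset of $U$. It contains the pivot with probability
$$r_j/|U|\le2r_j/g_j\le\pi_j .$$
Since $|U|\le m_j\le2g_jT$, it contains no member of rank $t$ with probability at most
$$\big(1-\tfrac1{4T}\big)^{r_j}\le\pi_j .$$
A union bound over cells and periods gives failure probability at most $\sum_j2\pi_jN_jT=p$. ∎

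*Proof of Theorem 3.3.* The instances belong to $\mathcal I(k,D,\sigma)$ by Lemma 3.5. On the event of Lemma 3.7, the conclusion of Lemma 3.6 is false in every period. Hence $E_t\ge A_t-\delta$ for all $t<T$. ∎

### 3.4 Loss of Stability

The original rule uses exponent 1. Under competition, two rivals can correct in opposite directions at the same time, so that each feels both corrections. This halves the admissible range of $k-1$. The proof is in Appendix A.1.

**Theorem 3.8.** *Suppose there is no drift and every advertiser uses $b_i^{t+1}=b_i^t\rho_i/c_i^t$. In a market of degree at most $k$ we have $E_{t+1}\le2(k-1)E_t$, so the rule converges if $k<3/2$. For every $k>3/2$, there is a market of degree at most $k$ with two equal budgets in which, from any unequal opening bids, $E_t$ stays bounded away from zero.*

## 4. Real-World Implementation

Let $W=\sum_iB_i/\min_iB_i$. In both forms of Theorem 3.3, $W$ is at least exponential in $T$, which a DSP may never encounter. We now ask what changes when $W$ is moderate. Throughout this section there is no drift.

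### 4.1 Comparable Budgets

Spend minus target is the gradient of a convex function of the log-bids [8, 14]. Near $x^*$, this allows Nesterov's acceleration [11], which needs only own-cost feedback.

> **Algorithm 2 (Pacing with momentum).** Put $t_0=\lceil k\ln\max\{1,3kD\}\rceil$ and $\alpha=1/\sqrt{8k}$. Use Algorithm 1 to obtain $x^{t_0}$, and set $X=Z=x^{t_0}$. In each period $t\ge t_0$, advertiser $i$ does the following.
> 1. Submit the log-bid $x_i=(X_i+\alpha Z_i)/(1+\alpha)$ and observe $c_i$.
> 2. Replace $Z_i$ by $(1-\alpha)Z_i+\alpha x_i-2\alpha(c_i/\rho_i-1)$, clipped to $[x_i^{t_0}-\frac1{3k},\,x_i^{t_0}+\frac1{3k}]$.
> 3. Replace $X_i$ by $(1-\alpha)X_i+\alpha Z_i$.

**Theorem 4.1.** *On every instance in $\mathcal I(k,D,0)$ and for all $t\ge t_0$, Algorithm 2 has*
$$E_t\le2\sqrt{kW}\,e^{-(t-t_0)/(6\sqrt k)} .$$

The proof is in Appendix A.2. For $k\ge100$ we have $1/(6\sqrt k)>1/(k-1)\ge\ln(1/q)$. For such $k$, any family of drift-free instances that forces $E_t\ge Dq^t/2$ must therefore have $W$ growing exponentially as $t\to\infty$. The large value of $W$ in Theorem 3.3 cannot be avoided in general.

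### 4.2 Own-Cost Feedback

When advertisers do not share observations, the order $\sqrt k$ is optimal, even in a small market with equal budgets. The proof, in Appendix A.3, adapts the path construction of [11, 12] to auctions.

**Theorem 4.2.** *Let $k>1$, $D>0$ and $1\le t<T$, and let $\nu\in(0,1)$ solve $\nu+1/\nu=2+6/(k-1)$. There are two instances in $\mathcal I(k,D,0)$, each with $t+1$ equal budgets, such that every own-cost algorithm has*
$$E_t\ \ge\ \frac{\min\{D,1\}}{8k}\,\nu^t\ \ge\ \frac{\min\{D,1\}}{8k}\,e^{-t\sqrt{6/(k-1)}}$$
*with probability at least $1/2$ on one of them.*

Fix $k\ge2$ and $D$, and consider the drift-free instances with $W\le1/\epsilon$. By Theorems 4.1 and 4.2, the optimal own-cost convergence time is $\Theta(\sqrt k\log(1/\epsilon))$ for all sufficiently small $\epsilon$, with absolute implied constants.

For $1<k<2$ we have $\nu\ge(k-1)/8$. So in this part of the range studied in [10], even these small markets prevent own-cost algorithms from improving the base $|1-k|$ by more than a factor of 8.

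## 5. Conclusion

In noiseless first-price markets of known degree, the ratio rule of [10] becomes exactly minimax optimal once its target is fixed and its exponent is set to $1/k$. This holds in every period, with or without drift. Memory, randomization and coordination across campaigns give no worst-case gain.

The lower bound measures the worst-paced advertiser and assumes that the algorithm sees only each period's spends. It does not apply to a DSP that can inspect individual losing bids. We also leave open the optimal time for fully coordinated algorithms when $W$ is only polynomially large.

## A. Omitted Proofs

Two of the proofs share a construction. A *$(\lambda,\eta)$-link* between advertisers $i$ and $l$ consists of impressions indexed by $s\in[-\eta,\eta]$, with density $\lambda$ and values $v_i=e^s$ and $v_l=e^{-s}$. Advertiser $i$ wins those with $s>(x_l-x_i)/2$.

Give every advertiser target 1, and enough uncontested impressions of value 1 that $u_i=1$ when all bids are equal. Writing $[\cdot]$ for clipping to $[-\eta,\eta]$, and $l\sim i$ for linked advertisers, we have
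$$u_i(x)=1+\lambda\sum_{l\sim i}\big(1-e^{[(x_l-x_i)/2]}\big). \tag{5}$$
The uncontested mass is the minimum of (5) over $x$, which will be positive in both uses. All targets are met at $x=0$, so by (2) the error at $x$ is at least $\|x\|_\infty$.

### A.1 Proof of Theorem 3.8

Applying (1) with $h=-y^t$ gives $|y_i^{t+1}+(k-1)y_i^t|\le(k-1)E_t$. This proves the first claim.

For $k>3/2$, choose $1<\lambda<2(k-1)$ and join two advertisers by one link. By (5), $u_i\ge1-\lambda(e^\eta-1)$, and $u_i$ is Lipschitz in $x_i$ with constant $\lambda e^\eta/2$. For small $\eta$, the degree is therefore at most $k$.

The rule sets $x_i^{t+1}=-\ln u_i(x^t)$. The gap $\gamma_t=x_1^t-x_2^t$ thus satisfies $\gamma_{t+1}=-\chi(\gamma_t)$, where $\chi$ is $\ln(u_1/u_2)$ as a function of the gap. This function is odd and nondecreasing, and $\chi'(0)=\lambda>1$. Hence there is $\bar\gamma>0$ with $|\chi(\gamma)|\ge\min\{|\gamma|,\bar\gamma\}$ for all $\gamma$. By induction,
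$$E_t\ge|\gamma_t|/2\ge\tfrac12\min\{|\gamma_0|,\bar\gamma\}>0. \qquad ∎$$

### A.2 Proof of Theorem 4.1

Let $Q$ be the box of radius $1/(3k)$ around $x^{t_0}$. Theorem 3.1 gives $E_{t_0}\le1/(3k)$. By (2), $x^*\in Q$, and the error throughout $Q$ is at most $2/3$. Thus $\rho_i/2\le f_i\le2\rho_i$ on $Q$. The vectors $X$, $Z$ and $x$ of Algorithm 2 all remain in $Q$.

With $x_0=0$, define
$$\Psi(x)=\int\max_{0\le l\le n}e^{x_l}v_l\,d\mu(v)-\sum_i\rho_ix_i .$$
Its left partial derivatives are $f_i-\rho_i$. These are locally Lipschitz by (2), so $\Psi$ is continuously differentiable and has a symmetric Hessian $J$ almost everywhere.

Raising a rival's bid cannot raise $f_i$, so the off-diagonal entries of $J$ are nonpositive. The degree bound gives $J_{ii}\le kf_i$. Inequality (1), with all $h_i$ equal and positive, gives $\sum_lJ_{il}\ge f_i$. By diagonal dominance,
$$\operatorname{diag}(f)\preceq J\preceq(2k-1)\operatorname{diag}(f).$$
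In the norm $\|h\|^2=\sum_i\rho_ih_i^2$, the function $\Psi$ is therefore $\frac12$-strongly convex and $4k$-smooth on $Q$. Its gradient for this inner product has entries $f_i/\rho_i-1$.

Consider one step $(X,Z)\mapsto(X^+,Z^+)$, and let $\ell$ be the affine function tangent to $\Psi$ at the submitted $x$. The vector $Z^+$ minimizes over $Q$ the $\frac12$-strongly convex function
$$F(\zeta)=\alpha\ell(\zeta)+\tfrac14\big((1-\alpha)\|\zeta-Z\|^2+\alpha\|\zeta-x\|^2\big).$$
Also $X^+-x=\alpha\big(Z^+-(1-\alpha)Z-\alpha x\big)$ and $2k\alpha^2=\frac14$. We apply, in order, smoothness, convexity, the minimality of $Z^+$ and strong convexity:
$$\begin{aligned}\Psi(X^+)&\le\ell(X^+)+2k\|X^+-x\|^2\\&\le(1-\alpha)\Psi(X)+F(Z^+)\\&\le(1-\alpha)\Psi(X)+F(x^*)-\tfrac14\|Z^+-x^*\|^2\\&\le(1-\alpha)\Psi(X)+\alpha\Psi(x^*)+\tfrac{1-\alpha}4\|Z-x^*\|^2-\tfrac14\|Z^+-x^*\|^2 .\end{aligned}$$
So $\mathcal V=\Psi(X)-\Psi(x^*)+\frac14\|Z-x^*\|^2$ shrinks by the factor $1-\alpha$ in each period.

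Initially $4\mathcal V\le(8k+1)\|x^{t_0}-x^*\|^2\le\frac1k\sum_i\rho_i$. At all times both $\|X-x^*\|^2$ and $\|Z-x^*\|^2$ are at most $4\mathcal V$, and $x$ is a convex combination of $X$ and $Z$. Hence
$$\|x^t-x^*\|_\infty\le\sqrt{W/k}\;e^{-\alpha(t-t_0)/2}.$$
The theorem follows from (2) and $\alpha/2\ge1/(6\sqrt k)$. ∎

### A.3 Proof of Theorem 4.2

Let $n=t+1$, and let all opening bids be 1. In the first market, link each $i<n$ to $i+1$, with $\lambda=(k-1)/2$ and $\eta=1/(4k)$. Since $e^\eta-1\le1/(3k)$, equation (5) gives $u_i\ge2/3$. The Lipschitz constant of $u_i$ in $x_i$ is at most $\lambda e^\eta\le\frac23(k-1)$. So the degree is at most $k$.

The second market gives advertiser 1 extra uncontested mass $\kappa=\min\{D,1\}$. This preserves the degree bound, and the opening error is $\ln(1+\kappa)\le D$.

Run the algorithm on both markets with the same seed. The cost of an advertiser $i\ge2$ is the same function in both markets, and depends only on its own and its neighbors' bids. By induction on $s$, the two runs agree on $x_i^s$ whenever $i>s$. In particular they agree on $x_n^t$. Let $E_t$ and $E_t'$ be the errors of the two runs. From the first market,
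$$x_n^t\ge-E_t. \tag{6}$$

In the second market, put $\varepsilon_i=\kappa\nu^{i-1}/(8k)$ and $\hat x_i=2\ln(1-\varepsilon_i)$. No clipping occurs at $\hat x$, because $-\ln(1-\varepsilon_1)\le2\varepsilon_1\le\eta$. We claim that everyone spends at least 1 at $\hat x$.

For $1<i<n$, the choice of $\nu$ gives $\lambda\sum_{l\sim i}(\varepsilon_l-\varepsilon_i)=3\varepsilon_i$. For $i=n$ a negative term is missing, so the left side is larger. Hence for $i\ge2$, equation (5) gives
$$f_i(\hat x)=(1-\varepsilon_i)\Big(1-\varepsilon_i+\lambda\sum_{l\sim i}(\varepsilon_l-\varepsilon_i)\Big)\ge(1-\varepsilon_i)(1+2\varepsilon_i)\ge1 .$$
For the first advertiser,
$$f_1(\hat x)\ge(1+\kappa)(1-\varepsilon_1)^2-\lambda\varepsilon_1\ge1+\kappa-(4+\lambda)\varepsilon_1\ge1 .$$

The first inequality of (2), applied to $\hat x$ and the bids of the second run, now gives
$$x_n^t\le\hat x_n+E_t'\le-2\varepsilon_n+E_t' .$$
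With (6), this yields $\max\{E_t,E_t'\}\ge\varepsilon_n=\kappa\nu^t/(8k)$ for every seed. On one of the two markets, the bound therefore holds with probability at least $1/2$. Finally, $(\ln\nu)^2\le\nu+1/\nu-2=6/(k-1)$, which gives the second form of the bound. ∎
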